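# BRACHISTOCHRONE PROBLEM IN THE FIELD OF TWO OR MORE MASSES

Claude

*Autonomous unpublished manuscript*

Outside a single attracting body, the brachistochrones from rest and their times of descent are given by elliptic integrals. The present paper shows that there are no formulae of this kind for two or more fixed attracting point masses. The masses, their positions and the dimension $d\ge2$ are arbitrary, and the start may be any point at which the force is finite and nonzero. Along almost every line in any given direction, the time of arrival by collision-free brachistochrones satisfies no algebraic differential equation. In the plane there is also no additional first integral which is algebraic, or which is even locally a polynomial in the momenta.

## 1. INTRODUCTION

Johann Bernoulli's problem of 1696 owes part of its fame to the simplicity of its answer¹. In uniform gravity the curve of quickest descent is a cycloid, and the time is found by inverting an elementary function.

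Singh and Kumar² considered the descent outside the Earth, where the inverse square law holds. They reduced the path and the time to two elliptic integrals, their equations (10) and (20), which they evaluated numerically. This one-centre problem has since been studied by Parnovsky³ and by Grimm and Gemmer⁴, among others. Singh and Kumar ended by proposing that their method be carried over to several bodies, or to several electric charges.

There is some reason to be hopeful, since free motion about two fixed centres was integrated by Euler. The nonintegrability theorems of Bolotin⁵ and of Knauf and Taimanov⁶ need at least three centres. They also concern free motion, whose Jacobi metric is $W\,ds^2$, where $W$ is the squared speed. Brachistochrones belong to the metric $ds^2/W$, for which we know of no corresponding result.

We prove that the reduction to integrals of algebraic functions stops at one body. With a second body, however light, the time of arrival satisfies no algebraic differential equation along almost every line. In this respect it resembles the gamma function⁷. The proof continues the time into the complex domain and constructs distinct branches which agree to arbitrarily high order.

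Two earlier ideas are used. Closed paths in complex time serve as obstructions to integrability in the work of Ziglin⁸, and at higher order in that of Morales-Ruiz, Ramis and Simó⁹. The last step is an asymptotic form of Hurwitz's argument¹⁰ that the high Taylor coefficients of a solution of an algebraic differential equation are fixed by the lower ones. Both steps are proved here in the form required.

## 2. FORMULATION OF THE PROBLEM

Let $c_1,\dots,c_N$ be distinct nonzero points of $\mathbb R^d$, $d\ge2$, and let $M_1,\dots,M_N$ be nonzero real numbers. Negative values represent repelling charges. A particle starts from rest at the origin $P_s$. In suitable units its speed at $x$ is $W(x)^{1/2}$, where

$$U=\sum_{j=1}^N\frac{M_j}{r_j},\qquad r_j^2=(x-c_j)\cdot(x-c_j),\qquad h=U(0),\qquad W=U-h. \tag{1}$$

The dot product is extended bilinearly to complex vectors. We assume that

$$h\neq0,\qquad \nabla U(0)\neq0. \tag{2}$$

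The first condition is automatic for attracting masses. After a change in the unit of time, $n=\nabla W(0)$ is a unit vector. Vectors orthogonal to $n$ will be called horizontal.

Put $\lambda=1/W$. The time along a path is $\int\lambda^{1/2}ds$, and its extremals satisfy

$$\frac{dx}{dt}=Wp,\qquad \frac{dp}{dt}=-\tfrac12(p\cdot p)\nabla W,\qquad W\,p\cdot p=1. \tag{3}$$

To remove the singularity at the start, take as coordinates the horizontal part $y$ of $x$ and $\sigma=W^{1/2}$. Let $\eta,\chi$ be the conjugate momenta. Then $p=\eta+\chi\nabla W/(2\sigma)$, and the Hamiltonian $\frac12W\,p\cdot p$ becomes

$$H=\tfrac12\left(\sigma\eta+\tfrac12\chi\nabla W\right)\cdot\left(\sigma\eta+\tfrac12\chi\nabla W\right). \tag{4}$$

This is holomorphic near $y=0$, $\sigma=0$. The *brachistochrones from* $P_s$ are the solutions $x(t,k)$ with initial values $y=0$, $\sigma=0$, $\eta=k$, $\chi=2$, where $k$ is horizontal. For real $k$ they are followed as long as they avoid the masses and remain in $W>0$.

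On this family

$$p\cdot dx=\eta\cdot dy+\chi\,d\sigma=dt. \tag{5}$$

Indeed, the $dt$ component is $2H=1$. The $dk$ components vanish at $t=0$, and they are constant in $t$ because $H=\frac12$ throughout the family.

For small $t$ we have $W=t^2/4+O(t^3)$ and $y=kt^3/12+O(t^4)$, so the Jacobian of $x(t,k)$ is nonzero for small $t>0$. Wherever it is nonzero, we may solve locally for $t=T(x)$. Such a function, on a connected open subset of $\mathbb R^d$, is called an *arrival time*. By (5), $\nabla T=p$.

For bounded $k$ and small $t$ this is the true least time, by the usual field argument. The extremals starting with the same $k$ from the nearby points $(y_0,0)$ of $\sigma=0$ carry the function $S=k\cdot y_0+t$, which satisfies $|\nabla S|^2=\lambda$. Hence no path within their field is quicker, while the time needed to leave the field is bounded below.

**Theorem 1**—*Let $N\ge2$ and let (2) hold. Let $T$ be an arrival time and let $\partial_a$ be differentiation in a real direction $a\ne0$. Then $T,\partial_aT,\partial_a^2T,\dots$ are algebraically independent over $\mathbb C$. For almost every $x$, the function $\zeta\mapsto T(x+\zeta a)$ satisfies no nontrivial algebraic differential equation with coefficients polynomial in $\zeta$.*

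An analytic function of several variables is called *differentially algebraic* if it generates, with all its partial derivatives, a field of finite transcendence degree over $\mathbb C$. This class contains the elementary and elliptic functions, and it is closed under composition and inversion. By the Picard–Fuchs equations it also contains integrals of algebraic functions depending algebraically on parameters.

**Corollary**—*Under the same hypotheses, no open subfamily of the brachistochrones from $P_s$ has a differentially algebraic parametrization $x(s,c)$, where $c$ labels the curves and $s$ runs along them.*

PROOF: Take the field generated by the components of $x(s,c)$ and their derivatives. Adjoin $T$ and the algebraic elements $\lambda^{1/2}$ and $(x_s\cdot x_s)^{1/2}$. Since $\nabla T=\pm\lambda^{1/2}x_s/(x_s\cdot x_s)^{1/2}$, the chain rule shows that this field is closed under $\partial_a$. By Theorem 1 its transcendence degree is infinite. ∎

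For one attracting mass, the elliptic integral (10) of Singh and Kumar² gives such a parametrization. The same argument then shows that $T$ does satisfy an algebraic differential equation in every direction. Thus the condition $N\ge2$ is sharp.

**Theorem 2**—*Let $d=2$, $N\ge2$, and let (2) hold. Let $F$ be a first integral of (3) on the surface $W\,p\cdot p=1$. Suppose that $F$ is either a branch of an algebraic function, or a polynomial in $p$ with coefficients smooth on some connected open part of $\{0<W<\infty\}$. Then $F$ is constant.*

By a *branch* we mean a function $T$ obtained by continuing $x(t,k)$ analytically to complex $(t,k)$ and then solving locally for $t$. In the variables $(t,k)$, $\partial_a$ is a meromorphic vector field. The identity theorem therefore shows that a relation

$$P(T,\partial_aT,\dots,\partial_a^rT)=0 \tag{6}$$

which holds for one arrival time holds for every branch. The same is true of $\nabla T=p$.

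## 3. COMPUTATION OF NEARLY ISOTROPIC BRACHISTOCHRONES

Choose a real horizontal unit vector $b$ and put $e=b-in$, so that $e\cdot e=0$. For a real vector $w$, the product $e\cdot w$ vanishes only if $w$ is orthogonal to both $b$ and $n$. The points $c_j$ are distinct, and so are their inverse points $c_j/|c_j|^2$. We may therefore choose $b$ so that:

- $e\cdot a\neq0$;
- the numbers $z_j=e\cdot c_j$ are nonzero and distinct;
- the numbers $z_j/|c_j|^2$ are distinct.

Let $\epsilon>0$ be small and let $L=\log(1/\epsilon)$. With $v=\epsilon^{1/2}p$, $u=\epsilon^{1/2}t$ and $d\tau=\epsilon^{-1/2}W\,dt$, equations (3) become

$$\frac{dx}{d\tau}=v,\qquad \frac{dv}{d\tau}=\frac\epsilon2\nabla\lambda,\qquad \frac{du}{d\tau}=v\cdot v, \tag{7}$$

together with $v\cdot v=\epsilon\lambda$.

**Lemma 1**—*Let $\tau_0>0$ be sufficiently small and put $x_0=\tau_0e$. There are $\delta>0$, points $x_\epsilon\to x_0$ and branches $T_\epsilon$ such that the functions $u_\epsilon=\epsilon^{1/2}T_\epsilon$ are holomorphic and uniformly bounded on $|x-x_\epsilon|<\delta\epsilon L$. As $\epsilon\to0$, uniformly for $|\xi|<\delta$,*

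$$(\nabla u_\epsilon)(x_\epsilon+\epsilon L\xi)\longrightarrow(1-2i\,e\cdot\xi)^{-1/2}\,e. \tag{8}$$

PROOF: Take $k=\epsilon^{-1/2}\kappa$, with $\kappa$ horizontal and in a small complex neighbourhood of $b$. Put $\omega=(\kappa\cdot\kappa)^{1/2}$, which is close to $1$, and $e_\kappa=\kappa-i\omega n$. All estimates are uniform in $\kappa$.

*Near the start.* Scale $x$ by $\epsilon$, and scale $t$ and $\sigma$ by $\epsilon^{1/2}$. This replaces $W(x)$ by $W(\epsilon x)/\epsilon$, which tends to $n\cdot x$. The solution of the regular system with Hamiltonian (4) therefore tends to a cycloid. With $\theta=\omega t/\epsilon^{1/2}$,

$$\frac x\epsilon\to\frac{\theta-\sin\theta}{2\omega^3}\,\kappa+\frac{1-\cos\theta}{2\omega^2}\,n,\qquad v\to\kappa+\omega\cot(\theta/2)\,n.$$

The convergence is uniform on compact sets of complex $\theta$, in the case of $v$ away from the poles.

Stop at $\theta=i\log(4i\omega^3R)$, where $R$ is large and positive. The two limits are then $Re_\kappa+O(\log R)$ and $e_\kappa+O(1/R)$. Now let $R=R(\epsilon)\le L^{1/2}$ tend to infinity sufficiently slowly. Assign to the stopping point the value $\tau_1=\epsilon R$ of $\tau$. At that point

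$$x=\tau_1(e_\kappa+o(1)),\qquad v=e_\kappa+o(1),\qquad u=o(1).$$

*Away from the start.* Follow (7) along the real interval $\tau_1\le\tau\le\tau_0$. As long as $|x-\tau e_\kappa|\le\tau/8$, we have $|W|\ge\tau/2$, because $W=n\cdot x+O(|x|^2)$ and $\tau_0$ is small. Hence $dv/d\tau=O(\epsilon/\tau^2)$, and the total change of $v$ is $O(1/R)$. The assumed inequality therefore persists, and throughout the interval

$$x=\tau(e_\kappa+o(1)),\qquad v=e_\kappa+o(1). \tag{9}$$

We need $x\cdot x$ more accurately. Since $x\cdot\nabla W=W+O(\tau^2)$ and $W=\tau(-i\omega+o(1)+O(\tau))$,

$$\frac{d(x\cdot v)}{d\tau}=\frac\epsilon W-\frac{\epsilon\,x\cdot\nabla W}{2W^2}=\frac{i\epsilon}{2\omega\tau}(1+o(1))+O(\epsilon).$$

The initial value of $x\cdot v$ is $O(\epsilon R)=o(\epsilon L)$. Thus

$$x\cdot v=\frac{i\epsilon}{2\omega}(L+\log\tau)+o(\epsilon L).$$

Integrating $d(x\cdot x)/d\tau=2x\cdot v$ gives

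$$x\cdot x=\epsilon L\left(\frac{i\tau}\omega+o(1)\right). \tag{10}$$

The system (7) is regular near $x_0$. So (9) and (10) also hold for complex $\tau$ near $\tau_0$, and $u$ remains bounded.

*Inversion.* The functions $y$ and $x\cdot x$ are coordinates near $x_0$, since $n\cdot x_0\ne0$. By (9) and (10), the holomorphic maps

$$(\tau,\kappa)\mapsto\left(y,\ \frac{x\cdot x}{\epsilon L}\right)$$

converge near $(\tau_0,b)$ to $(\tau\kappa,\ i\tau/\omega)$. This limit is locally biholomorphic, because it determines $\tau\omega=(y\cdot y)^{1/2}$ and $\tau/\omega$. Hence the inverse maps exist on a fixed neighbourhood of $(\tau_0b,i\tau_0)$ and converge there.

Let $x_\epsilon$ be the point with parameters $(\tau_0,b)$. At $x=x_\epsilon+\epsilon L\xi$ we have $y\to\tau_0b$ and $x\cdot x/(\epsilon L)\to i\tau_0(1-2i\,e\cdot\xi)$. The limiting parameters thus satisfy $\omega^{-2}=1-2i\,e\cdot\xi$ and $\kappa=\omega b$, so that $e_\kappa=\omega e$. Since $\nabla u_\epsilon=v$, this proves (8). ∎

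## 4. CONTINUATION ROUND A CLOSED PATH

In this section $(x,v,u)$ are free initial values for (7), with $(x,v)$ near $(x_0,e)$, and $\epsilon$ may be complex. A *loop* is a closed path $\gamma$ in the $\tau$-plane, based at $0$, such that $W$ continues holomorphically and without zeros along $x_0+\tau e$ and returns to its initial germ.

Integrating (7) round a loop gives a map $\Phi_\gamma$, holomorphic in $(x,v,u,\epsilon)$, which is the identity at $\epsilon=0$. Put

$$K_\gamma(x,v)=-\frac12\oint_\gamma\lambda(x+\tau v)\,d\tau,\qquad X_K=(K_v,\ -K_x,\ v\cdot K_v-K).$$

By Cauchy's theorem $K_\gamma$ is homogeneous of degree $-1$ in $v$. Round the loop we have $\Delta v=\frac\epsilon2\oint\nabla\lambda\,d\tau$ and $\Delta x=-\oint\tau\,dv$. Also $\Delta u=\epsilon\oint\lambda\,d\tau$, because $v\cdot v-\epsilon\lambda$ is conserved. Therefore

$$\Phi_\gamma=\mathrm{id}+\epsilon X_{K_\gamma}+O(\epsilon^2).$$

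The field $X_K$ is the one which preserves the form $du-v\cdot dx$ and on which this form takes the value $-K$. It follows that the Lie bracket of $X_K$ and $X_{K'}$ is $-X_{\{K,K'\}}$, where $\{K,K'\}=K_x\cdot K'_v-K_v\cdot K'_x$.

The leading term of a commutator of such maps is, up to sign, the Lie bracket of their leading terms. An iterated commutator of $m$ loops therefore gives a map

$$\Psi=\mathrm{id}+\epsilon^mX_K+O(\epsilon^{m+1}), \tag{11}$$

where $\pm K$ is the corresponding iterated Poisson bracket. This $K$ is homogeneous of degree $1-2m$ in $v$.

We use only words in a fixed finite set of loops. All the maps are then defined on one neighbourhood of $(x_0,e)$, for $\epsilon$ small depending on the word.

**Lemma 2**—*If $N\ge2$, then for infinitely many $m$ there is such a commutator with $K(x_0,e)\ne0$.*

PROOF: On the line $x_0+\tau e$ we have $r_j^2=|c_j|^2-2(\tau_0+\tau)z_j$. The branch points are distinct by the choice of $b$, so the signs of the $r_j$ can be changed independently. On every sheet $W\to-h\ne0$ at infinity, so $W$ has only finitely many zeros.

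For each $s\in\{\pm1\}^N$, take a loop which goes out to large $|\tau|$ with the signs $s$, runs twice round a large circle, and comes back the same way. If $v\cdot v=0$, each $r_j^2$ is linear in $\tau$ on $x+\tau v$. Writing $D=x\cdot v$, we have

$$U=(2\tau)^{-1/2}\sum_j\frac{s_jM_j}{(D-v\cdot c_j)^{1/2}}+O(\tau^{-3/2}),\qquad \lambda=-\frac1h-\frac U{h^2}-\frac{U^2}{h^3}-\cdots.$$

Only the term in $1/\tau$ contributes to the integral. Hence, on the cone $v\cdot v=0$,

$$K_s=\frac{\pi i}{h^3}\left(\sum_j\frac{s_jM_j}{(D-v\cdot c_j)^{1/2}}\right)^2. \tag{12}$$

Thus $K_s$ is a function of $(D,v)$ plus a multiple of $v\cdot v$. For a function $E(D,v)$ we have $\{E,v\cdot v\}=2E_D\,v\cdot v$. The multiples of $v\cdot v$ may therefore be discarded when iterated brackets are evaluated on the cone.

If $E(D,v)$ and $E'(D,v)$ are homogeneous in $(D,v)$ of degrees $-\mu$ and $-\nu$, Euler's identity gives

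$$\{E,E'\}=\mu EE'_D-\nu E_DE'.$$

We may consequently set $v=e$ and $D=z$. The brackets are then computed on functions of one variable by the rule

$$[\varphi,\psi]=\mu\varphi\psi'-\nu\varphi'\psi. \tag{13}$$

Here $\varphi$ and $\psi$ have weights $\mu$ and $\nu$, and the result has weight $\mu+\nu+1$. The point $(x_0,e)$ corresponds to $z=0$.

Apart from a constant factor, the generators are the functions $f_s=\big(\sum_j s_jM_j(z-z_j)^{-1/2}\big)^2$, of weight $1$. Averaging $s_1s_2f_s$ and $f_s$ over the signs shows that their span contains

$$f=\frac1{\sqrt{(z-z_1)(z-z_2)}},\qquad g=\sum_j\frac{M_j^2}{z-z_j}. \tag{14}$$

These are linearly independent, since $g$ is rational and nonzero while $f$ is not rational. Also $f(0)\ne0$. Hence some combination $g_0$ of $f$ and $g$ has a zero of finite order $l\ge1$ at $0$.

Let $\psi$ have positive weight. By (13), if $\psi(0)\neq0$, then $[g_0,\psi]$ has order exactly $l-1$ at $0$. If $\psi$ has order $j\ge1$, then $[f,\psi]$ has order exactly $j-1$.

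Start from $f$, bracket once with $g_0$ and $l-1$ times with $f$, and repeat. This gives brackets of lengths $1+l,\ 1+2l,\dots$ which do not vanish at $0$. By multilinearity, for each of these lengths some bracket of the $f_s$ does not vanish at $0$. ∎

## 5. TIME OF ARRIVAL ALONG A LINE

We now prove Theorem 1. Decrease $\delta$ so that the limits in (8) lie well within the neighbourhood used in Section 4.

*The branches.* For a word $\gamma$ in our loops, apply $\Phi_\gamma$ to the points $(x,\nabla u_\epsilon(x),u_\epsilon(x))$. This continues the family of brachistochrones analytically. It changes $x$, $v$ and $u$ by $O(\epsilon)$, and so changes $\xi=(x-x_\epsilon)/(\epsilon L)$ by $O(1/L)$.

The induced holomorphic map of $\xi$ tends to the identity. We therefore obtain a new branch $\epsilon^{-1/2}u_\gamma$, defined on any given compact subset of $|\xi|<\delta$ when $\epsilon$ is small. On such a set $u_\gamma$ is bounded and satisfies (8).

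Continue $u_\gamma$ further by a map (11), and call the result $\tilde u$. With $v=\nabla u_\gamma(x)$, the point $x$ goes to $\tilde x=x+\epsilon^mK_v+O(\epsilon^{m+1})$, and

$$\tilde u(\tilde x)=u_\gamma(x)+\epsilon^m(v\cdot K_v-K)+O(\epsilon^{m+1}).$$

By (8), $\nabla u_\gamma$ varies by $o(1)$ between $x$ and $\tilde x$. Hence

$$u_\gamma(\tilde x)=u_\gamma(x)+\epsilon^m v\cdot K_v+o(\epsilon^m).$$

Subtracting, and using (8) and the homogeneity of $K$, we find that

$$(\tilde u-u_\gamma)(x_\epsilon+\epsilon L\xi)=-\epsilon^m\left[K(x_0,e)\,(1-2i\,e\cdot\xi)^{m-1/2}+o(1)\right], \tag{15}$$

locally uniformly in $\xi$.

*The derivatives.* Suppose that (6) holds with $P\neq0$. Let $J_\gamma(\epsilon)$ be the vector $(T,\partial_aT,\dots,\partial_a^rT)$ at $x_\epsilon$ for the branch $\epsilon^{-1/2}u_\gamma$. Cauchy's estimates give $J_\gamma=O(\epsilon^{-r-1})$.

Let $\tilde J$ be the same vector for $\epsilon^{-1/2}\tilde u$. Differentiating (15) gives

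$$\tilde J-J_\gamma=-\epsilon^{m-1/2}\Lambda\left[K(x_0,e)\,w_m+o(1)\right]. \tag{16}$$

Here $\Lambda$ is diagonal with entries $(\epsilon L)^{-j}$, $0\le j\le r$. The $j$th entry of $w_m$ is

$$(-2i\,e\cdot a)^j\left(m-\tfrac12\right)\left(m-\tfrac32\right)\cdots\left(m-j+\tfrac12\right).$$

Since $e\cdot a\ne0$, this is a polynomial in $m$ of degree exactly $j$.

*The contradiction.* Call a polynomial $Q$ in $r+1$ variables *negligible* if $Q(J_\gamma(\epsilon))=O(\epsilon^B)$ for every word $\gamma$ and every $B$. The polynomial $P$ is negligible, since it vanishes on every branch. Choose a nonzero negligible $Q$ of least degree.

It is not constant, so one of its first partial derivatives is nonzero and therefore not negligible. Thus there are a word $\gamma$, a number $B$ and a sequence $\epsilon\to0$ along which

$$G=\Lambda\,\nabla Q(J_\gamma)\qquad\text{satisfies}\qquad |G|\ge\epsilon^B.$$

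Pass to a subsequence on which $G/|G|$ tends to a unit vector $G_0$.

Take $m$ and $K$ as in Lemma 2. Both $Q(\tilde J)$ and $Q(J_\gamma)$ vanish to infinite order in $\epsilon$. Taylor's formula and (16) therefore give

$$G\cdot\left[K(x_0,e)\,w_m+o(1)\right]=O(\epsilon^{m-B'}).$$

The exponent $B'$ depends only on $r$ and $\deg Q$. Indeed, the quadratic remainder is $O(\epsilon^{2m-1-2r-(r+1)\deg Q})$ before division by $\epsilon^{m-1/2}$.

If $m>B+B'$, divide by $|G|$ and pass to the limit. This gives $G_0\cdot w_m=0$ for infinitely many $m$. But $G_0\cdot w_m$ is a nonzero polynomial in $m$. This contradiction proves the algebraic independence.

*Individual lines.* Suppose that a function of $\zeta$ satisfies an algebraic differential equation with polynomial coefficients. Its derivatives then generate a field of finite transcendence degree over $\mathbb C$. So finitely many distinct monomials in the function and its derivatives are linearly dependent, and their Wronskian vanishes.

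As a differential polynomial this Wronskian is nonzero and has integer coefficients. There are only countably many such polynomials. By the first part, each of them, evaluated at $T,\partial_aT,\dots$, is a nonzero analytic function, and so vanishes only on a null set. This completes the proof. ∎

*Remark*—In the plane the proof gives a test for any real-analytic $W$ with $W(0)=0$ and $\nabla W(0)\ne0$. The period $\oint_\gamma\lambda(x+\tau e)\,d\tau$ then depends only on $z=e\cdot x$, so the rule (13) applies. A small loop round the origin has period $2\pi i/(e\cdot\nabla W)$, evaluated where the line meets $W=0$, and this is nonzero at $z=0$. Hence *the conclusions of Theorem 1 hold whenever two periods are linearly independent functions of $z$.*

For example, take one charge in a uniform field, $W=M/|x-c|+w\cdot x-h$, with $M\neq0$ and $w\ne0$. Two turns round a large circle give the constant period $4\pi i/(w\cdot e)$. If the period of the small loop were also constant, then $(x-c)/|x-c|^3$ would be constant along the real curve $W=0$ near $P_s$. This is impossible, because that map is injective. So the test applies.

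## 6. FIRST INTEGRALS IN THE PLANE

We turn to Theorem 2. Let $d=2$ and $\bar e=b+in$. The complex surface $p\cdot p=\lambda$ has coordinates $(x,q)$, where

$$p=\frac eq+\frac{q\lambda}4\,\bar e.$$

Take $\epsilon=q^2$, so that $v=e+\epsilon\lambda\bar e/4$. A map (11) then acts on this surface, holomorphically up to $q=0$, by

$$x\mapsto x+O(q^{2m}),\qquad q\mapsto q\left(1+O(q^{2m})\right).$$

Suppose that $F$ is not constant. We first show that, for $x$ in a suitable small ball near $x_0$, its continuations lie in a finite-dimensional space $\mathcal V$ of convergent Puiseux series in $q$ with coefficients holomorphic in $x$. For algebraic $F$ this is Puiseux's theorem at a general point of $q=0$.

If $F$ is polynomial in $p$, its even and odd parts are integrals by reversibility. Each can be made homogeneous by using $W\,p\cdot p=1$. We use the following standard property of Killing tensors¹¹˒¹². For a homogeneous integral of degree $l$, the derivatives of order $l+1$ of its coefficients are linear combinations of those of order at most $l$, with factors polynomial in $\lambda^{\pm1}$ and the derivatives of $\lambda$.

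Such integrals are therefore analytic, and they continue along every path on which $\lambda$ is holomorphic and nonzero. Their germs at a point form a finite-dimensional space. They are Laurent polynomials in $q$, so this gives $\mathcal V$.

Subtract a constant from $F$, if necessary, so that its leading term $A(x)q^\mu$ is not constant. Along (7) we have $dx/d\tau=e+O(q^2)$ and $dq/d\tau=O(q^3)$. Hence $e\cdot\nabla A=0$, and $A$ is a function of $z=e\cdot x$.

Since $F$ is constant on trajectories, $F\circ\Psi$ is a continuation of $F$. So $F\circ\Psi-F$ lies in $\mathcal V$, and its order in $q$ is at least $\mu+2m$. The nonzero elements of a finite-dimensional space have only finitely many orders. Therefore $F\circ\Psi=F$ whenever $m$ is large.

On the cone $v=\rho e$, the leading term of $F$ gives the function $A(z)\rho^{-\mu}$, which has weight $\mu$ in the sense of (13). The coefficient of $q^{\mu+2m}$ in $F\circ\Psi-F$ is its derivative along $X_K$. It follows that

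$$\mu A\psi'-\nu A'\psi=0$$

for every bracket $\psi$ of the $f_s$ of sufficiently large weight $\nu=2m-1$. By linearity the same holds for brackets of $f$ and $g$.

By Lemma 2 there are nonzero such $\psi$. Hence $\mu\ne0$, since otherwise $Aq^\mu$ would be constant. On a disc where $A\ne0$, put $\varphi=A^{1/\mu}$. Every bracket of large weight $\nu$ is then a constant multiple of $\varphi^\nu$.

Take a nonzero one and bracket it once more with $f$ or with $g$. Since

$$[f,\varphi^\nu]=-\nu\varphi^{\nu+1}(f/\varphi)',$$

there are constants $\alpha,\beta$ with $(f/\varphi)'=\alpha\varphi$ and $(g/\varphi)'=\beta\varphi$. Consequently $\beta f-\alpha g=C\varphi$ for a constant $C$, and $fg'-f'g=C\varphi^3$. Here $C\ne0$, because $f$ and $g$ are independent. Thus

$$fg'-f'g=C^{-2}(\beta f-\alpha g)^3.$$

Continue this identity to $z=z_1$. By (14), the left side has order exactly $-5/2$ there, while the right side has order $-3$ or $-3/2$. This contradiction proves Theorem 2. ∎

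## 7. CONCLUSION

Among fields of attracting point masses, the case treated by Singh and Kumar² is the only one in which the brachistochrones from a non-equilibrium point can be described by differentially algebraic functions. The cause is visible in (12). One mass gives a single period at infinity, whereas each pair of masses adds a cross term, and the resulting continuations do not commute. Numerical integration of the equations themselves remains available.

The theorems do not cover charges of mixed sign with $h=0$, or paths which pass through a mass. Theorem 2 is proved only in the plane. It would be of interest to know whether, in space and for $N\ge2$, every algebraic first integral comes from an axis of symmetry.

## REFERENCES

1. H. H. Goldstine, *A History of the Calculus of Variations from the 17th through the 19th Century*, Springer-Verlag, 1980.
2. Bani Singh and Rajive Kumar, Brachistochrone problem in nonuniform gravity, *Indian J. pure appl. Math.* **19** (1988), 575–85.
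3. A. S. Parnovsky, *Acta Phys. Polon. A* **93** (1998), S55–S64.
4. C. Grimm and J. A. Gemmer, Weak and strong solutions to the inverse-square brachistochrone problem on circular and annular domains, arXiv:1605.01486.
5. S. V. Bolotin, *Vestnik Moskov. Univ. Ser. I Mat. Mekh.* (1984), no. 3, 65–68.
6. A. Knauf and I. A. Taimanov, On the integrability of the $n$-centre problem, *Math. Ann.* **331** (2005), 631–49.
7. O. Hölder, *Math. Ann.* **28** (1887), 1–13.
8. S. L. Ziglin, *Funct. Anal. Appl.* **16** (1982), 181–89.
9. J. J. Morales-Ruiz, J.-P. Ramis and C. Simó, *Ann. Sci. École Norm. Sup.* (4) **40** (2007), 845–84.
10. A. Hurwitz, *Ann. Sci. École Norm. Sup.* (3) **6** (1889), 327–32.
11. T. Wolf, *Comput. Phys. Commun.* **115** (1998), 316–29.
12. B. Kruglikov and V. S. Matveev, *Nonlinearity* **29** (2016), 755–68.
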